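# Sample-Path Gradient Descent Can Converge to a Global Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the running averages of one simulated sample is known to approach stationary points of the expected-value function. This paper asks whether the limit must be more than stationary. In every dimension $d\ge4$, we construct a $C^\infty$ function whose only stationary point is its strict global maximum, and the algorithm converges to that maximum with positive probability from every starting point. The noise is additive and Gaussian, with any nonsingular covariance. The sample size must grow slowly enough relative to the stepsizes; one new sample per iteration and stepsizes $ak^{-\alpha}$, $0\le\alpha<1/2$, are allowed. For $0\le\alpha<3/5$, the algorithm is likewise attracted to a saddle point of a polynomial in five variables, which exact gradient descent avoids from almost every starting point. In the other direction, for one new independent sample per iteration and $0<\alpha\le1$, the Hessian at the limit is positive semidefinite with probability one. This requires a $C^2$ expected-value function, nondegenerate gradient noise, and a continuity condition that permits kinks in the sample functions.

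**Key Words.** Gradient descent, sample-path optimization, avoidance of traps, ratchets, second-order conditions.

## 1. Introduction

A common way to minimize an expected-value performance measure is to generate one long sample and to take gradient steps on averages over longer and longer initial segments of it. Shapiro and Wardi (Ref. 1) proved that such algorithms approach stationary points, even when the sample functions are nonsmooth and the sample size grows arbitrarily slowly. Since the method is both noisy and of descent type, one might expect the limit to be a local minimum. This paper examines how much of that expectation is correct.

Let $X_1,X_2,\dots$ be independent, identically distributed, locally Lipschitz random functions on $\mathbb R^d$ with mean $f$. Fix a starting point $\theta_1$, deterministic stepsizes $a_k>0$, and deterministic nondecreasing sample sizes $n_k\to\infty$. The approximating functions and the algorithm are

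$$f_k(\theta)=n_k^{-1}\sum_{i=1}^{n_k}X_i(\theta),\tag{1}$$

$$\theta_{k+1}=\theta_k-a_kg_k,\qquad g_k\in\partial f_k(\theta_k).\tag{2}$$

Here $\partial$ is Clarke's generalized gradient (Ref. 2), and $g_k$ is a measurable function of $X_1,\dots,X_{n_k}$.

Theorem 2.1 of Ref. 1 assumes that $f$ is continuously differentiable with finitely many stationary values, that the iterates remain interior to a compact convex set on which $\partial f_k\to\nabla f$ uniformly, that $a_k\|g_k\|\to0$, and that $\sum a_k=\infty$. It concludes that all accumulation points are stationary.

We show that these hypotheses allow convergence to the worst point in the whole space, even for infinitely differentiable sample functions and isotropic Gaussian noise. A polynomial example then shows that reusing the sample can create an attracting point which neither exact gradient descent nor independent sampling has. Finally, we prove that the second-order necessary condition does hold at the limit under additional assumptions. Both examples satisfy those assumptions when $n_k=k$ and $a_k=ak^{-\alpha}$, $0<\alpha<1/2$. In that setting, therefore, the conclusion of Ref. 1 can be improved to second order but not to third order.

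Let us relate these results to earlier work. For stochastic approximation with fresh noise, avoidance of linearly unstable points goes back to Pemantle (Ref. 3) and Brandière and Duflo (Ref. 4). Nonsmooth objectives are treated in Refs. 5 and 6, and a pathwise theory that addresses random reshuffling is developed in Ref. 7. In (2), the errors are not martingale differences and the update maps may be discontinuous. We know of no earlier avoidance theorem for this algorithm.

On the negative side, stochastic approximation can converge to a point that attracts the mean dynamics from one side (Ref. 8). The closest examples known to us are those of Li (Ref. 9) and Li and Hu (Ref. 10), in which subgradient methods with bounded noise converge to a nonminimizing kink of the objective. Ref. 10 also shows that fresh Gaussian noise removes traps of that kind. Our objectives are smooth, and the Gaussian noise is what causes the attraction.

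Two ideas are borrowed. A zero-mean force can drive a particle along an asymmetric sawtooth potential; this is Magnasco's rocking ratchet (Ref. 11). Our task is to make such a ratchet work for a vanishing random force, with no stationary point other than the maximum. The comparison of two coupled runs near a saddle point is adapted from Jin et al. (Ref. 12).

Section 2 constructs the attracting maximum, and Section 3 gives the polynomial example. Section 4 proves the second-order result, and Section 5 concludes.

## 2. Convergence to a Maximum

The examples use the simplest nondegenerate noise.

**Assumption 2.1.** $X_i(\theta)=f(\theta)-\xi_i^T\theta$, where the $\xi_i$ are independent $N(0,\Sigma)$ vectors and $\Sigma$ is nonsingular.

Write $S_n=\xi_1+\dots+\xi_n$, $\bar\xi_n=S_n/n$, and $u_k=\bar\xi_{n_k}$. For smooth $f$, the algorithm becomes

$$\theta_{k+1}=\theta_k-a_k\nabla f(\theta_k)+a_ku_k.\tag{3}$$

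**Assumption 2.2.** The stepsizes are bounded, and there is $\kappa\in(0,1/2)$ such that, for all large $n$,

$$\sum_{k:\ n\le n_k\le n+n^{1-\kappa}}a_k\ \ge\ n^{1/2+\kappa}.$$

This holds for $a_k=ak^{-\alpha}$ and $n_k=\lceil k^\beta\rceil$ whenever $a>0$, $\alpha\ge0$, $\beta>0$, and $2\alpha+\beta<2$. It can also be met with any bounded stepsizes having infinite sum, by keeping each sample size $n$ until the steps taken with it add up to $n$.

**Theorem 2.1.** For every $d\ge4$, there is a $C^\infty$ function $f:\mathbb R^d\to\mathbb R$, with bounded and Lipschitz gradient, such that:

(i) $f(\theta)<f(0)$ and $\nabla f(\theta)\ne0$ for all $\theta\neq0$;

(ii) under Assumptions 2.1 and 2.2, $\mathbb P(\theta_k\to0)>0$ for every $\theta_1$.

**Remark 2.1.** The same $f$ serves for all covariances and all admissible schedules. With positive probability, the iterates converge to $0$ while staying interior to a sufficiently large fixed ball. On that event, $g_k\to0$ and $\nabla f_k-\nabla f=-u_k\to0$ with probability one (w.p.1), so all hypotheses of Theorem 2.1 of Ref. 1 hold. Exact gradient descent with small steps decreases $f$, and hence cannot converge to $0$ from any other point.

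We need two lemmas. The superscript $w$ denotes a fixed block of at least three coordinates, $e$ is the first coordinate vector, and $N_j=4^{j^2}$. Given $\kappa\in(0,1/2)$, let $\Gamma_N$ be the event that the following two statements hold. First, whenever $n\ge m\ge N$ and $m\ge n-2n^{1-\kappa}$,

$$\|\bar\xi_n\|\le \frac{\log n}{\sqrt n},\qquad \|\bar\xi_n^w\|\ge\frac1{\sqrt n\log^2n},\qquad\|\bar\xi_n-\bar\xi_m\|\le n^{-1/2-\kappa/3}.\tag{4}$$

Second, for every $j$ with $N_j\ge N$ and for each choice of sign, some integer $n\in[N_j,N_{j+1}/2]$ satisfies

$$\|\sqrt n\,\bar\xi_n\pm2e\|\le1/10.\tag{5}$$

The event $\Gamma_N$ is determined by the $S_n$ with $n\ge N$.

**Lemma 2.1.** $\mathbb P(\Gamma_N)\to1$ as $N\to\infty$.

**Proof.** Gaussian tail bounds and the Borel–Cantelli lemma show that, w.p.1, for all large $n$,

$$\|S_n-S_m\|\le\sqrt{n-m}\,\log n,\qquad 0\le m\le n.$$

This gives the first inequality in (4). It also gives the third, because

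$$\|\bar\xi_n-\bar\xi_m\|\le\|S_n-S_m\|/n+\|\bar\xi_m\|(n-m)/n.$$

By the Dvoretzky–Erdős test (Ref. 13), Brownian motion $B$ in $\mathbb R^3$ satisfies $\|B(t)\|t^{-1/2}\log^2t\to\infty$ w.p.1. This gives the second inequality.

For (5), put $t_i=N_jj^{6i}$ for integers $0\le i\le\sqrt j$. For large $j$, these lie in $[N_j,N_{j+1}/2]$. The vectors $(S_{t_i}-S_{t_{i-1}})/\sqrt{t_i}$ are independent with law $N(0,(1-j^{-6})\Sigma)$. For either sign, the probability that none is within $1/20$ of $\mp2e$ is at most $\exp(-c\sqrt j)$ for some $c>0$, which is summable in $j$. Finally, w.p.1, for all large $j$,

$$\|S_{t_{i-1}}\|/\sqrt{t_i}\le j^{-3}\log N_{j+1}<1/20.\qquad\square$$

The second lemma says that the noise keeps the block $w$ away from zero.

**Lemma 2.2.** Let $\Gamma_N$ hold, with $N$ large in terms of $\kappa$. Let $i\le k$ satisfy $n_i\ge\max\{N,\,n_k-2n_k^{1-\kappa}\}$, and put $v=u_i^w/\|u_i^w\|$. Let $\mu>0$ and $0<\eta\le(4\sqrt{n_k}\log^2n_k)^{-1}$. Suppose that, for $i\le l<k$,

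$$w_{l+1}=(1-a_l\mu_l)w_l+a_lu_l^w,\qquad\|w_l\|\le1,\qquad-\eta\le\mu_l\le\mu\le1/a_l.$$

Then

$$\|w_k\|\ge\min\Big\{\eta/\mu,\ \ v^Tw_i+\eta\sum_{l=i}^{k-1}a_l\Big\}.$$

**Proof.** By (4), $v^Tu_l^w\ge\|u_i^w\|-2n_k^{-1/2-\kappa/3}\ge2\eta$. Let $x_l=v^Tw_l$. If $x_l\le\eta/\mu$, then $\mu_lx_l\le\eta$ for either sign of $x_l$, so $x_{l+1}\ge x_l+a_l\eta$. If $x_l>\eta/\mu$, then

$$x_{l+1}\ge(1-a_l\mu)\eta/\mu+2a_l\eta\ge\eta/\mu.$$

Induction completes the proof. □

The function $f$ will be a very flat hill carrying nested low walls. Each wall is steep on its inner face and nearly flat on its outer face, so the noise can carry the iterate across it inward but not outward. To prevent stationary points, each wall has a small hole on the axis $w=0$. Lemma 2.2 ensures that the iterate misses the holes.

**Proof of Theorem 2.1.**

*Step 1. Construction.* Write $\theta=(y,w)\in\mathbb R\times\mathbb R^{d-1}$, and set

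$$r=\|\theta\|,\qquad p=r+y,\qquad q=r-y.$$

Then $p,q\ge0$, $p+q=2r$, and $pq=\|w\|^2$. For $\theta\ne0$, we have $\nabla p=(p/r,w/r)$ and $\nabla q=(-q/r,w/r)$. Consequently,

$$\nabla p^T\nabla q=0,\qquad\|\nabla p\|^2=2p/r\le4,\qquad\|\nabla q\|^2=2q/r\le4.\tag{6}$$

Put $c_j=2^{-j}$, $\epsilon_j=2^{-j^2}$, and $\delta_j=c_j^{100}$. Note that $\epsilon_{j+1}=\epsilon_jc_j^2/2$, and that $\epsilon_j$ tends to zero faster than every power of $c_j$. Let $A_j$ be the shell $c_j/2\le r\le3c_j$. Each point lies in at most three shells.

For $\theta\neq0$, define

$$\rho=r\exp(6y/r-12),\qquad\ell=\log_2(1+1/\rho),\qquad b=2^{-\ell^2},\qquad\psi=\frac{\ell b}{(1+\rho)r}>0.$$

Regarding $b$ as a function of $(p,q)$ and differentiating, we obtain

$$b_p=\psi(1+6q/r),\qquad b_q=\psi(1-6p/r).$$

On $A_j$, we have $2^{-j-27}\le\rho\le2^{-j-7}$, so $j+7\le\ell\le j+28$. Hence, for large $j$,

$$\epsilon_jc_j^{60}\le b\le\psi\le\epsilon_jc_j^{12}\qquad\text{on }A_j.\tag{7}$$

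Choose a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'\ge1$ on $[1/4,3/4]$. The walls are

$$W_j(p,q)=\epsilon_jc_j^{96}\ s\Big(\frac{p-c_j}{\delta_j}\Big)\,s\Big(\frac q{c_j^{30}}\Big)\,s\Big(3-\frac r{c_j}\Big).$$

The function $W_j$ is supported in $A_j$. For a sufficiently large fixed $j_0$, set $f(0)=0$ and

$$f=-b+\sum_{j\ge j_0}\big[W_j(p,q)+W_j(q,p)\big],\qquad\theta\ne0.$$

On $A_j$, every derivative of order $m$ of $b$ or of the $j$th walls is $O(\epsilon_jc_j^{-C_m})$ for some constant $C_m$. Thus $f$ is $C^\infty$, and all its derivatives vanish at $0$. Its first and second derivatives are bounded at infinity, because $\rho$ is positively homogeneous of degree one and $b$ has bounded derivatives in $\rho$ there. By (7), $f\le-b/2<0$ off the origin if $j_0$ is large.

*Step 2. Stationary points.* Define the steep parts of the derivatives by

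$$U(p,q)=\sum_{j\ge j_0}\epsilon_jc_j^{-4}\ s'\Big(\frac{p-c_j}{\delta_j}\Big)\,s\Big(\frac q{c_j^{30}}\Big)\,s\Big(3-\frac r{c_j}\Big),\qquad V(p,q)=U(q,p).$$

Both are nonnegative. Every other term in the first derivatives of the $j$th walls is $O(\epsilon_jc_j^{66})$, which is $O(c_j^6\psi)$ by (7). For large $j_0$, therefore,

$$f_p=U-\psi(1+6q/r)+R_1,\qquad f_q=V+\psi(6p/r-1)+R_2,\tag{8}$$

where $|R_1|,|R_2|\le\psi/2$.

The two terms of $\nabla f=f_p\nabla p+f_q\nabla q$ are orthogonal, so it suffices to show that one is nonzero when $\theta\ne0$. If $p>0$ and $U=0$, then $f_p<0$ and $\nabla p\ne0$. If $U>0$, then $q>0$ and $p\ge r/3$, so $f_q>0$ and $\nabla q\ne0$. If $p=0$, then $q>0$ and $V=0$, so $f_q<0$ and $\nabla q\neq0$. This proves (i).

*Step 3. Estimates inside the walls.* Let

$$D_j=\{\theta:\ p\le c_j+3\delta_j/4,\ \ q\le c_j+3\delta_j/4\}.$$

On $D_j$, we have $r\le2c_j$, and only terms of index at least $j$ contribute to $U$ and $V$. Every nonzero point of $D_j$ lies in a shell $A_i$ with $i\ge j$. By (7) and (8), for large $j$,

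$$U+V\le\tfrac12\epsilon_jc_j^{-6}r,\qquad|f_p-U|+|f_q-V|\le\epsilon_jc_j^{10}r\qquad\text{on }D_j\setminus\{0\}.\tag{9}$$

Put $\mu(\theta)=(f_p+f_q)/r$ and $\mu(0)=0$. Then, on $D_j$,

$$\|\nabla f\|\le4\epsilon_jc_j^{-5},\qquad\nabla_wf=\mu(\theta)w,\qquad-\epsilon_jc_j^{10}\le\mu(\theta)\le\epsilon_jc_j^{-6}.\tag{10}$$

Say that $k$ belongs to epoch $j$ if $N_j\le n_k<N_{j+1}$; in that case, $\epsilon_{j+1}<n_k^{-1/2}\le\epsilon_j$. By Assumption 2.2, all late epochs are nonempty. Take a large deterministic $J$ with $N_J>n_1$ and $\mathbb P(\Gamma_{N_J})>0$, and let $K$ be the first index of epoch $J$. Suppose that $\Gamma_{N_J}$ holds and that

$$\theta_K\in D_J,\qquad w_K^Tu_K^w/\|u_K^w\|\ge c_J^{11}.\tag{11}$$

In Steps 4–6, we prove by induction on $k\ge K$ that

$$\theta_k\in D_j\quad\text{whenever $k$ belongs to epoch $j$.}\tag{12}$$

*Step 4. The iterate misses the holes.* Assume (12) up to an index $k$ in epoch $j$. Put $n=n_k$, and let $i$ be the first index $\ge K$ with $n_i\ge n-2n^{1-\kappa}$. The indices from $i$ to $k$ lie in epochs $j-1$ and $j$. By (10), Lemma 2.2 applies with $\eta=\epsilon_jc_j^3$ and $\mu=\epsilon_jc_j^{-8}$.

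If $i=K$, then $v^Tw_i\ge c_j^{11}$ by (11). If $i>K$, then Assumption 2.2, applied at $\lceil n-2n^{1-\kappa}\rceil$, gives

$$\eta\sum_{l=i}^{k-1}a_l\ge\eta(n/2)^{1/2+\kappa}\ge\tfrac12c_j^3\epsilon_j^{-2\kappa}\ge2.$$

In both cases, the lemma and the identity $pq=\|w\|^2$ yield

$$\|w_k\|\ge c_j^{11},\qquad p_k\ge c_j^{22},\qquad q_k\ge c_j^{22}.\tag{13}$$

*Step 5. The walls hold.* By (4), $\|u_k\|\le\epsilon_jc_j^{-1}$. Hence $\|\theta_{k+1}-\theta_k\|\le5a_k\epsilon_jc_j^{-5}$, and in particular $|p_{k+1}-p_k|\le\delta_{j+1}/4$. The Hessian of $p$ has norm $1/r$, which by (13) is at most $2c_j^{-11}$ along the step. Taylor's formula, (6), and (9) give

$$p_{k+1}\le p_k+a_k\big[u_k^T\nabla p-U\|\nabla p\|^2+2\epsilon_jc_j^{10}\big],\tag{14}$$

with $U$ and $\nabla p$ evaluated at $\theta_k$.

We claim that, for $h\in\{j,j+1\}$,

$$p_k\le c_h+3\delta_h/4\quad\Longrightarrow\quad p_{k+1}\le c_h+3\delta_h/4.\tag{15}$$

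If $p_k\le c_h+\delta_h/4$, this follows from the bound on the step. Otherwise, the factor $s'$ in the $h$th term of $U$ is at least one. The other two cutoff factors equal one, because $q_k\ge c_h^{30}$ and $r_k\le2c_h$. Thus

$$U\ge\epsilon_hc_h^{-4}\ge8\epsilon_jc_j^{-2},\qquad\|\nabla p\|^2\ge1,\qquad u_k^T\nabla p\le2\epsilon_jc_j^{-1}.$$

Now (14) gives $p_{k+1}<p_k$, proving (15). Statements (14) and (15) also hold for $q$, with $V$ in place of $U$. Taking $h=j$, we obtain $\theta_{k+1}\in D_j$.

*Step 6. Each epoch gains one level.* It remains to show that $\theta_{k+1}\in D_{j+1}$ when $k$ is the last index of epoch $j$. By (5), choose $n\in[N_j,N_{j+1}/2]$ with $\|\sqrt n\,\bar\xi_n+2e\|\le1/10$.

Consider the indices $l$ with $n\le n_l\le n+n^{1-\kappa}$. They belong to epoch $j$, and (4) gives $\|\sqrt n\,u_l+2e\|\le1/8$. If $p_l\ge c_{j+1}$, then $e^T\nabla p(\theta_l)=p_l/r_l\ge1/4$. Therefore $u_l^T\nabla p(\theta_l)\le-1/(4\sqrt n)$, and (14) yields

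$$p_{l+1}\le p_l-a_l/(5\sqrt n).$$

These stepsizes add up to at least $n^{1/2+\kappa}>5\sqrt n$, while $0\le p\le1$ on $D_j$. Hence $p_l<c_{j+1}$ for one of these indices. Applying (15) with $h=j+1$ from that index on, we get $p_{k+1}\le c_{j+1}+3\delta_{j+1}/4$. The other sign in (5) gives the same bound for $q_{k+1}$. This proves (12), and so $\theta_k\to0$.

*Step 7. Positive probability.* Let $m=n_{K-1}<N_J$, and let $K'$ be the first index with $n_{K'}=m$. Condition on all $S_n$ with $n\ne m$. This determines $\theta_{K'}$, $u_K$, and whether $\Gamma_{N_J}$ holds, and it leaves $\bar\xi_m$ with a nondegenerate Gaussian law. By (3),

$$\theta_K=\theta_{K'}+\tau\bar\xi_m+F(\bar\xi_m),\qquad\tau=\sum_{l=K'}^{K-1}a_l>0,$$

where $F$ is bounded and continuous. By Brouwer's fixed-point theorem, this continuous function of $\bar\xi_m$ maps onto $\mathbb R^d$. The set described by (11) has nonempty interior, so (11) has positive conditional probability. Since $\mathbb P(\Gamma_{N_J})>0$, assertion (ii) follows. □

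For $n_k=k$, the theorem covers $0\le\alpha<1/2$. The exponent $1/2$ cannot be increased for flat maxima such as the one just constructed.

**Proposition 2.1.** Let Assumption 2.1 hold, with $n_k=k$ and $a_k=ak^{-\alpha}$, $1/2<\alpha\le1$. If $f\in C^\infty$ has a local maximum at $0$ and all its derivatives vanish there, then $\mathbb P(\theta_k\to0)=0$.

**Proof.** Suppose that $\theta_k\to0$. For large $k$, Taylor's formula gives

$$f(\theta_{k+1})\le f(\theta_k)-\tfrac12a_k\|\nabla f(\theta_k)\|^2+\tfrac12a_k\|u_k\|^2.$$

Summing, and using $f(\theta_k)\le f(0)$ and (4), we obtain w.p.1

$$\sum_{l\ge k}a_l\|\nabla f(\theta_l)\|^2\le\sum_{l\ge k}a_l\|u_l\|^2=O(k^{-\alpha}\log^2k).$$

The Cauchy–Schwarz inequality on dyadic blocks bounds the remaining path length, and hence $\|\theta_k\|$, by $O(k^{1/2-\alpha}\log k)$. By flatness, $\|\nabla f(\theta_k)\|=O(k^{-5})$. Therefore

$$\Big\|\theta_k+\sum_{l\ge k}a_lu_l\Big\|\le k^{-3}\qquad\text{for all large }k.$$

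However, $\theta_k$ does not depend on $\xi_k$, whose coefficient in the sum is at least $ak^{-2}$. For a given $k$, the last inequality thus has probability $O(1/k)$. □

## 3. Convergence to a Saddle Point of a Polynomial

Attraction to a nonminimizing point does not require flat functions. For $\theta=(y,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^3$, let

$$f(\theta)=\tfrac13y^3+y^2\|w\|^2+2yz^6+\tfrac16\|w\|^6+\tfrac18z^8.\tag{16}$$

Then

$$f_y=y^2+2y\|w\|^2+2z^6,\qquad f_z=z^7+12yz^5,\qquad\nabla_wf=(\|w\|^4+2y^2)w.$$

The origin is the only stationary point. The Hessian vanishes there and $f(y,0,0)=y^3/3$, so the third-order necessary condition for a minimum fails.

**Theorem 3.1.** Let $f$ be given by (16), and let $a_k=ak^{-\alpha}$ with $a>0$ and $0\le\alpha<3/5$.

(i) Under Assumption 2.1 with $n_k=k$, we have $\mathbb P(\theta_k\to0)>0$ for every $\theta_1$.

(ii) Exact gradient descent converges to $0$ only from a Lebesgue null set of starting points.

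(iii) Let Assumption 2.1 hold with $\Sigma=I$, but form each $f_k$ from $n_k=\lceil k^\beta\rceil$ new independent samples, where $\beta\ge0$ and $0<5\alpha+2\beta<3$. Then $\mathbb P(\theta_k\to0)=0$ for every $\theta_1$.

**Remark 3.1.** For $\beta=1$ and $\alpha<1/5$, each $f_k$ has the same law in (i) and (iii), so the difference is due entirely to reuse of the sample. The case $\beta=0$ is ordinary stochastic approximation.

**Proof.** (i) Put $\varepsilon=\kappa=\min\{10^{-3},(3/5-\alpha)/25\}$ and

$$Z_k=k^{-1/15-4\varepsilon},\qquad Y_k=Z_k^3,\qquad R_k=k^{-1/10+\varepsilon},\qquad L_k=k^{-1/10-5\varepsilon}.$$

Take $K$ large, with $\mathbb P(\Gamma_K)>0$. Given all $S_n$ with $n\ne K-1$, the point $\theta_K$ has a nondegenerate Gaussian law. Hence, with positive probability, $\Gamma_K$ holds, $w_K^Tu_K^w\ge L_K\|u_K^w\|$, and the bounds

$$|y_k|\le Y_k,\qquad|z_k|\le Z_k,\qquad\|w_k\|\le R_k\tag{17}$$

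hold at $k=K$. We show that (17) then persists.

Assume (17) up to $k$. Apply Lemma 2.2 with

$$i=\max\{K,\lceil k-2k^{1-\kappa}\rceil\},\qquad\mu=2R_k^4,\qquad\eta=(4\sqrt k\log^2k)^{-1}.$$

We have $\eta/\mu\ge L_k$. If $i=K$, then $v^Tw_i\ge L_k$. Otherwise, $v^Tw_i\ge-2R_k$ and

$$\eta\sum_{l=i}^{k-1}a_l\ge\eta ak^{1-\kappa-\alpha}\ge3R_k.$$

Thus $\|w_k\|\ge L_k$ in both cases.

Under (17), the step in each of $y,z,w$ is of smaller order than the corresponding bound. A variable whose magnitude is at most half its bound therefore satisfies (17) at $k+1$. If the magnitude exceeds half the bound, it decreases by at least, respectively,

$$a_k(Y_kL_k^2-3Y_k^2-\|u_k\|),\qquad a_k(2^{-7}Z_k^7-12Z_k^8-\|u_k\|),\qquad a_k(2^{-5}R_k^5-\|u_k\|).$$

By (4) and the choice of $\varepsilon$, the first term dominates in each expression. Moreover, $ka_kL_k^2$, $ka_kZ_k^6$, and $ka_kR_k^4$ tend to infinity, whereas each bound in (17) shrinks by at most a fraction $1/k$. This proves (17) at $k+1$.

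(ii) Each $z_k$ is a polynomial in $\theta_1$. It is not identically zero, since every update map fixes the origin and has identity Jacobian there. It thus suffices to rule out $\theta_k\to0$ when all $z_k$ are nonzero. Suppose that this happens, and put $t_k=\sum_{l<k}a_l$. All statements below concern large $k$.

If $y_{k+1}>0$, then $y_k>0$ and $1/y_{k+1}\ge1/y_k+a_k$. Hence $y_k^+=\max\{y_k,0\}=O(1/t_k)$. Unless $w_k$ is eventually zero, we also have $\|w_{k+1}\|^{-4}\ge\|w_k\|^{-4}+4a_k$. Thus $\|w_k\|^4\le(1+o(1))/(4t_k)$.

For $x_k=z_k^{-6}$, the recursion gives

$$x_{k+1}\le x_k+(6+o(1))\,a_k\,(1+12y_k^+x_k^{1/3}).$$

Induction with a sufficiently large constant yields $x_k=O(t_k)$. It follows that $y_k^+x_k^{1/3}\to0$, and then that $x_k\le(6+o(1))t_k$. Consequently,

$$f_y(\theta_k)\ge2z_k^6-\|w_k\|^4\ge(1/12-o(1))/t_k.$$

Since $\sum a_k/t_k=\infty$, we obtain $y_k\to-\infty$, a contradiction.

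(iii) The iteration can be written as

$$\theta_{k+1}=\theta_k-a_k\nabla f(\theta_k)+(a_k\sigma_k^3)^{1/2}\xi_k,\qquad\sigma_k=(a_k/n_k)^{1/3},$$

with independent standard normal vectors $\xi_k$. The hypotheses give $\sigma_k\downarrow0$ and $ka_k\sigma_k^2\to\infty$. Fix $K$, and put $\varrho=\min\{1,1/(3a)\}$. Let $E_k$ be the event that $\|\theta_l\|\le\varrho$ for $K\le l\le k$, and let $E=\bigcap_kE_k$. It suffices to prove that $\mathbb P(E)=0$.

Let $\mathscr G$ be generated by all the components $\xi_l^y$, and put $m_k=\mathbb E[\|w_k\|^4\mathbf 1_{E_k}\mid\mathscr G]$. The Gaussian fourth-moment formula, Jensen's inequality, and Young's inequality give

$$m_{k+1}\le m_k-a_km_k^2+10a_k\sigma_k^3\sqrt{m_k}+15a_k^2\sigma_k^6\le(1-a_k\sigma_k^2)m_k+Ca_k\sigma_k^4.$$

Since $m_k\le1$ and $ka_k\sigma_k^2\to\infty$, comparison with a large multiple of $k^{-2(\alpha+\beta)/3}$ yields $m_k\le C_1\sigma_k^2$ for a deterministic $C_1$.

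Fix $H\ge1$. For large $n$, write $\sigma=\sigma_n$, and let $n'$ be the first index with $\sum_{l=n}^{n'-1}a_l\ge10/\sigma$. This sum is at most $11/\sigma$, and $n'/n\to1$. For $n\le k\le n'$, set

$$\zeta_k=\sum_{l=n}^{k-1}\big[(a_l\sigma_l^3)^{1/2}\xi_l^y+a_l(H+1)^2\sigma^2\big],\qquad\chi_k=2\sum_{l=n}^{k-1}a_l\|w_l\|^4.$$

Let $B_n\in\mathscr G$ be the event that all $|\zeta_k|\le\sigma$. By Brownian scaling, for large $n$, its probability is at least the probability that a Brownian motion stays within $1/2$ of $-(H+1)^2t$ on $[0,11]$. This is a positive constant.

Suppose that $E$ and $B_n$ hold and that $\chi_{n'}\le H\sigma$. Since $f_y\ge y^2/2-2\|w\|^4$, the numbers $x_k=y_k-\zeta_k-\chi_k$ satisfy

$$x_{k+1}\le x_k-a_k\big(y_k^2/2+(H+1)^2\sigma^2\big)\le x_k-a_k(x_k^2/4+\sigma^2).$$

For large $n$, we have $a_k(x_k^2/4+\sigma^2)^{1/2}\le1/3$. Thus, between $x_k$ and the last bound, $x^2/4+\sigma^2$ is at most $3/2$ times its value at $x_k$. It follows that $\arctan(x_k/2\sigma)$ decreases by at least $a_k\sigma/3$ at each step. The total decrease is at least $10/3>\pi$, which is impossible.

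So $\chi_{n'}>H\sigma$ on $E\cap B_n$, and the conditional Markov inequality gives

$$\mathbb P(E\cap B_n)\le(22C_1/H)\,\mathbb P(B_n).$$

The event $B_n$ is independent of $\xi_1,\dots,\xi_{n-1}$. Approximating $E$ by events that depend on finitely many $\xi_l$, we get $\mathbb P(E\cap B_n)-\mathbb P(E)\mathbb P(B_n)\to0$. Hence $\mathbb P(E)\le22C_1/H$, and $H$ is arbitrary. □

## 4. Avoidance of Points of Negative Curvature

In both examples, the Hessian vanishes at the limit. We now show that it cannot have a negative eigenvalue there, even for nonsmooth sample functions. We return to the general model (1)–(2) and fix a bounded open set $O\subset\mathbb R^d$.

**Assumption 4.1.** The function $f$ is $C^2$ on $O$. For each $\theta\in O$, the set $\partial X_i(\theta)$ consists w.p.1 of one vector $G_i(\theta)$, with mean $\nabla f(\theta)$ and finite nonsingular covariance.

Let $D_i(\theta,\delta)$ be the diameter of the union of the sets $\partial X_i(\theta')$ over $\theta'\in O$ with $\|\theta'-\theta\|<\delta$.

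**Assumption 4.2.** There is a constant $M$ such that $D_i(\theta,\delta)\le M$ and $\mathbb E[D_i(\theta,\delta)^2]\le M\delta$ for all $\theta\in O$ and $\delta>0$.

Assumption 4.2 covers piecewise smooth sample functions whose pieces have uniformly bounded first and second derivatives, provided that a kink meets a ball of radius $\delta$ with probability $O(\delta)$, uniformly in its center. Both assumptions hold in the examples of Sections 2 and 3.

**Theorem 4.1.** Let Assumptions 4.1 and 4.2 hold, with $n_k=k$ and $a_k=ak^{-\alpha}$, $0<\alpha\le1$. Then, w.p.1, the sequence $\{\theta_k\}$ does not converge to any point of $O$ at which $\nabla^2f$ has a negative eigenvalue.

The proof uses two estimates on the roughness of the sample gradients.

**Lemma 4.1.** Let Assumptions 4.1 and 4.2 hold, and let $\varepsilon>0$.

(i) There is a constant $C$ such that, w.p.1, for all large $k$,

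$$\Big\|\sum_{i=1}^k(\gamma_i-\gamma_i')-k[\nabla f(\theta)-\nabla f(\theta')]\Big\|\le\varepsilon k\|\theta-\theta'\|+C\log k\tag{18}$$

simultaneously for all $\theta,\theta'\in O$, $\gamma_i\in\partial X_i(\theta)$, and $\gamma_i'\in\partial X_i(\theta')$.

(ii) Given $\theta^*\in O$ and $\pi_0>0$, there is $\varrho>0$ such that, for all large $m$, with probability at least $1-\pi_0$,

$$\Big\|\sum_{i=1}^m[\gamma_i-G_i(\theta^*)]-m[\nabla f(\theta)-\nabla f(\theta^*)]\Big\|\le\varepsilon\sqrt m$$

simultaneously for all $\|\theta-\theta^*\|\le\varrho$ and $\gamma_i\in\partial X_i(\theta)$.

**Proof.** (i) Cover $O$ by at most a constant times $k^{2d}$ open balls of radius $k^{-2}$ centered in $O$. For each center $x$, the sum $\sum_{i\le k}D_i(x,k^{-2})$ has bounded independent terms and mean at most $\sqrt M$. For two centers $x,x'$, the vectors $G_i(x)-G_i(x')$ are bounded by $M$ and have second moment at most $2M\|x-x'\|$.

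Apply Bernstein's inequality and a union bound. For a suitable $C'$, outside an event of probability $O(k^{-2})$, all the sums of the $D_i$ are at most $C'\log k$, and all the centered sums of $G_i(x)-G_i(x')$ have norm at most

$$C'\big(\sqrt{k\|x-x'\|\log k}+\log k\big).$$

Also, $k\|\nabla f(\theta)-\nabla f(x)\|\le\sqrt M$ on the ball centered at $x$. The Borel–Cantelli lemma and the arithmetic–geometric mean inequality give (18).

(ii) Ossiander's theorem (Ref. 14; see also Theorem 19.5 of Ref. 15) states that a class of functions with finite $L^2$ bracketing entropy integral is Donsker. In particular, its empirical process is asymptotically equicontinuous in the $L^2$ metric.

Let $e$ be a coordinate vector or its negative, and consider the functions $h_\theta(X_1)=\max\{e^T\gamma:\gamma\in\partial X_1(\theta)\}$. They are covered by $O(\delta^{-d})$ brackets $e^TG_1(x)\pm D_1(x,\delta)$ of $L^2$ size at most $2\sqrt{M\delta}$, so the theorem applies. Moreover, $\mathbb Eh_\theta=e^T\nabla f(\theta)$, and $h_\theta\to h_{\theta^*}$ in $L^2$ as $\theta\to\theta^*$. Taking all $2d$ choices of $e$ proves (ii). □

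**Proof of Theorem 4.1.** Fix $\theta^*\in O$ such that $H=\nabla^2f(\theta^*)$ has a negative eigenvalue. We find a ball about $\theta^*$ in which the iterates eventually remain with probability zero. Countably many such balls cover all the points in question, so this suffices.

Let $\Pi$ be the orthogonal projection onto the negative spectral subspace of $H$. Let $-\lambda$ be the negative eigenvalue closest to zero, with unit eigenvector $v$. Put

$$\lambda_*=\lambda+\lim_{k\to\infty}(ka_k)^{-1},\qquad\varepsilon=\lambda/(32+16\lambda_*).$$

For large $n$, let $m=\lceil\log^3n\rceil$ and $I=\{n+1,\dots,n+m\}$. Form a second sample $\{X_i'\}$ by replacing the $X_i$, $i\in I$, with independent copies. Let $\theta_k'$ be the resulting iterates.

Let $B_n$ be the event that

$$\sum_{i\in I}\big(\|G_i(\theta^*)\|+\|G_i'(\theta^*)\|+2M\big)\le m^2\tag{19}$$

and that

$$\Big\|\sum_{i\in I}(\gamma_i'-\gamma_i)-\sqrt m\,v\Big\|\le\varepsilon\sqrt m\tag{20}$$

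for all $\|\theta-\theta^*\|\le\varrho$, $\gamma_i\in\partial X_i(\theta)$, and $\gamma_i'\in\partial X_i'(\theta)$.

The probability of (19) tends to one. By the central limit theorem, (20) holds at $\theta=\theta^*$, with $\varepsilon/3$ in place of $\varepsilon$, with a positive limiting probability. Applying Lemma 4.1(ii) to both samples, we can choose $\varrho$ so that $\liminf_n\mathbb P(B_n)=\pi_1>0$. We also require that the ball of radius $\varrho$ lie in $O$ and that $\|\nabla^2f-H\|\le\varepsilon$ on it.

Fix $K$. Let $A$ be the event that, for all $k\ge K$, we have $\|\theta_k-\theta^*\|\le\varrho$ and (18) holds. Let $A'$ be the same event for the second sample. We claim that

$$A\cap A'\cap B_n=\varnothing\qquad\text{for all large }n.\tag{21}$$

Suppose that all three events hold, and set $\Delta_k=\theta_k-\theta_k'$, so that $\Delta_{n+1}=0$. By the sum rule of Ref. 2, $kg_k$ and $kg_k'$ are sums of generalized gradients of the individual sample functions. In the sum for $kg_k'$, exchange each term with $i\in I$ for an element of $\partial X_i(\theta_k')$. Inequality (18) compares the resulting sum with $kg_k$, and (19) or (20) controls the exchange.

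For $n<k<n+m$, this gives

$$\|\Delta_{k+1}\|\le\big[1+a_k(\|H\|+2\varepsilon)\big]\|\Delta_k\|+a_k(m^2+C\log k)/k.$$

Hence $\|\Delta_{n+m}\|=O(a_nm^3/n)=o(1/n)$. For $k\ge n+m$, it gives

$$\|g_k-g_k'-H\Delta_k+\sqrt m\,v/k\|\le2\varepsilon\|\Delta_k\|+(\varepsilon\sqrt m+C\log k)/k.$$

Put $x_k=\sqrt m/(\lambda_*k)$ and $\tilde\Delta_k=\Delta_k+x_kv$. The choice of $\lambda_*$ ensures that

$$x_{k+1}-(1+a_k\lambda)x_k+a_k\sqrt m/k=o(a_k\sqrt m/k).$$

Since $\log n=o(\sqrt m)$, we obtain, for large $n$ and all $k\ge n+m$,

$$\|\tilde\Delta_{k+1}-\tilde\Delta_k+a_kH\tilde\Delta_k\|\le2\varepsilon a_k\big(\|\Delta_k\|+\sqrt m/n\big).\tag{22}$$

At $k=n+m$, we have

$$\|\Pi\tilde\Delta_k\|\ge\max\big\{\sqrt m/(2\lambda_*n),\ \|\tilde\Delta_k-\Pi\tilde\Delta_k\|\big\}.\tag{23}$$

Whenever (23) holds, $\|\Delta_k\|\le4\|\Pi\tilde\Delta_k\|$, and the right side of (22) is at most $a_k\lambda\|\Pi\tilde\Delta_k\|/4$. As $a_k\|H\|\le1$ for large $n$, it follows that

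$$\|\Pi\tilde\Delta_{k+1}\|\ge(1+3a_k\lambda/4)\|\Pi\tilde\Delta_k\|,$$

$$\|\tilde\Delta_{k+1}-\Pi\tilde\Delta_{k+1}\|\le(1+a_k\lambda/4)\|\Pi\tilde\Delta_k\|.$$

Thus (23) persists, and $\|\Delta_k\|\to\infty$ because $\sum a_k=\infty$. This contradicts $\|\Delta_k\|\le2\varrho$ and proves (21).

Finally, given $\delta>0$, choose an event $E$ depending on finitely many $X_i$ with $\mathbb P(A\triangle E)<\delta$. For large $n$, the two samples agree on those indices, so $\mathbb P(A'\triangle E)<\delta$ as well, and $B_n$ is independent of $E$. By (21), $\mathbb P(E)\mathbb P(B_n)\le2\delta$. Therefore $\mathbb P(A)\le\delta+2\delta/\pi_1$, and so $\mathbb P(A)=0$. Since $K$ is arbitrary, Lemma 4.1(i) completes the proof. □

## 5. Conclusions

This paper has examined which stationary points can be limits of sample-path gradient descent. Under the hypotheses of Theorem 4.1, the limit satisfies the second-order necessary condition. Under the same hypotheses, it can violate the third-order condition, and it can be the strict global maximum of a function with no other stationary point. The reason is that the error of a reused sample acts as a slowly changing tilt of the objective. Such a tilt can hold the iterate near a degenerate saddle point or carry it uphill.

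The examples are asymptotic, and we give no useful lower bound on the probability of attraction. We have not settled whether Theorem 2.1 holds in dimensions two and three, or whether Theorem 4.1 extends to constant stepsizes and regenerative samples.
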